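\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rep}{\mathfrak{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}[1]{\operatorname{size}(#1)}
\newcommand{\MQ}{\operatorname{MQ}}
\newcommand{\EQ}{\operatorname{EQ}}
\newcommand{\row}{\operatorname{row}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Sharp Query Bounds for Active Learning Over Rational Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a symbolic automaton requires learning its guards, which over the rational numbers are finite piecewise functions. Hagedorn, Mu\~noz, Riveros, and Toro Icarte learn such a function of size $n$ with $O(n)$ membership queries and $O(n)$ equivalence queries. In this paper, we show that the deterministic query complexity of this problem is $n/2+\Theta(n^{2/3})$. Our polynomial-time learner attains this total with only $k/2+O(\log\log n)$ equivalence queries, where $k$ is the number of intervals, and both terms are necessary for polynomial-time learners. For Boolean functions, it can also attain the same total with no membership queries. Furthermore, we reduce the cost of learning symbolic automata over the rationals from cubic to linear in equivalence queries, and from cubic to quadratic in membership queries. Finally, we extend the linear query bound to boxes in every fixed dimension, which answers a question of the same authors.
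\end{abstract}

\section{Introduction}

Active automata learning builds a model of a system by asking questions about it. In Angluin's framework \cite{angluin}, a \emph{minimally adequate teacher (MAT)} answers membership queries and equivalence queries. The two have very different costs in applications. A membership query is a single test of the system, whereas an equivalence query asks for a whole model to be validated.

Symbolic automata bring this framework to numerical inputs by placing predicates on the transitions. Several learning algorithms are known for them \cite{mens,drews,argyros,irie}. Dense alphabets pose a particular difficulty, since no finite set of labeled points determines a threshold. Hagedorn et al.\ \cite{hmrt} overcame it with a search in the Stern--Brocot tree. Their main theorem states that a finite piecewise function over $\Q$ of bit size $n$ can be learned with $O(n)$ queries of each kind, whatever counterexamples the teacher chooses.

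That theorem leaves the true cost of the problem open. Its algorithm spends an equivalence query on each \emph{break link} that it finds in the tree, and even a single threshold can have $\Theta(n)$ break links. Moreover, no lower bound is proved in \cite{hmrt}, and functions of several variables are left as an open problem.

In this paper, we settle these questions. We prove that $n/2+\Theta(n^{2/3})$ queries are necessary and sufficient, so the leading constant and the order of the second term are both determined. For a function with $k$ intervals, only $k/2+O(\log\log n)$ of these queries need to be equivalence queries, and no deterministic polynomial-time learner does better. For two labels, membership queries can instead be dropped altogether. The algorithm is a weighted binary search whose weights are retuned as more thresholds appear, without losing the progress already made. We then use this search to learn symbolic automata with linearly many equivalence queries. Finally, a separate argument gives a linear number of queries for piecewise functions over $\Q^d$.

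\section{Preliminaries}

We first fix the learning model, which is that of \cite{angluin,hmrt}.

\paragraph{The MAT learning setting.}
The target is a function $\gamma$ from an infinite domain to a finite set $\Sigma$ of labels. A \emph{membership query} $\MQ(x)$ returns $\gamma(x)$. An \emph{equivalence query} $\EQ(\rep)$ takes a finite representation $\rep$ of a function. It either confirms that $\rep=\gamma$ or returns an arbitrary \emph{counterexample} $y$, that is, a point with $\rep(y)\neq\gamma(y)$. If $|\Sigma|=2$, a counterexample reveals its own label. Otherwise, we obtain the label with one membership query, which we count.

\paragraph{Efficiency.}
All learners in this paper are deterministic, and ours know nothing about the size of the target in advance. A learner runs in \emph{polynomial time} if, at every moment, the time used is polynomial in the size of the target and the bit length of the longest counterexample received so far. Logarithms are in base $2$. Inside $O(\cdot)$ and $\log\log$, a parameter smaller than $4$ is read as $4$.

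\section{Learning finite piecewise functions}\label{sec:main}

This section defines the learning problem, states our upper and lower bounds, and compares them with earlier work.

\paragraph{Rationals and intervals.}
For an irreducible fraction $q=a/b\neq0$ with $b>0$, let $\size{q}=\log|a|+\log b$. We put $\size{0}=1$ and $\size{\pm\infty}=0$. Intervals are non-empty, have endpoints in $\Q\cup\{\pm\infty\}$, and may be open or closed at each finite end. The size of an interval is the sum of the sizes of its two endpoints.

\paragraph{Finite piecewise functions.}
A function $\gamma:\Q\to\Sigma$ is \emph{finite piecewise} if $\Q$ can be partitioned into intervals $I_1<\dots<I_k$ on each of which $\gamma$ is constant. We always take the canonical partition, in which neighboring intervals have different labels. Following \cite{hmrt}, we let $n=\size{\gamma}=\sum_j\size{I_j}$. The common endpoint $c_j$ of $I_j$ and $I_{j+1}$ is the $j$-th \emph{bound} of $\gamma$. Hence
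\begin{equation}\label{eq:half}
\sum_{j<k}\size{c_j}=n/2 .
\end{equation}
A rational occurs at most twice among the bounds, and only $O(4^z)$ rationals have size at most $z$. Taking $z=\frac14\log n$ shows that $k=O(n/\log n)$.

\paragraph{Main technical result.}
The following theorem strengthens Theorem~1 of \cite{hmrt}. Its constants do not depend on $\Sigma$ or on the counterexamples.

\begin{theorem}\label{thm:upper}
A finite piecewise function of size $n$ with $k$ intervals can be learned in polynomial time with at most
\[
n/2+O(n^{2/3})
\]
queries in total. The learner can be run in either of two modes:
\begin{itemize}
\item[(a)] at most $k/2+O(\log\log n)$ of its queries are equivalence queries;
\item[(b)] if $|\Sigma|=2$, or if counterexamples come with their labels, it makes no membership queries.
\end{itemize}
\end{theorem}

In mode (a), the number of equivalence queries is sublinear in $n$ for every target, and doubly logarithmic when $k$ is fixed. The next theorem shows that both counts are sharp, already for two labels.

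\begin{theorem}\label{thm:lower}
Let $\Sigma=\{0,1\}$.
\begin{itemize}
\item[(1)] For all large $n$, every learner can be forced to make at least $n/2+n^{2/3}/33$ queries on a target of size at most $n$. This holds even if it knows $n$, has unlimited time, and uses arbitrary hypotheses.
\item[(2)] For every polynomial-time learner there is $c>0$ with the following property. For all large $n$ and all $2\le k\le cn/\log n$, it can be forced to make at least $k/2+c\log\log n$ equivalence queries on a target of size at most $n$ with at most $k$ intervals.
\end{itemize}
\end{theorem}

For a single threshold, our analysis gives a smaller second term.

\begin{corollary}\label{cor:search}
An unknown $\alpha\in\Q$, with no bound given on its size, can be identified in polynomial time with $\size{\alpha}+O(\log\size{\alpha})$ comparisons with outcomes $<$, $=$, or $>$.
\end{corollary}

\paragraph{Higher dimensions.}
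A \emph{box} is a product $I_1\times\dots\times I_d$ of intervals, and its size is $\sum_i(\size{I_i}+1)$. Hagedorn et al.\ ask how to learn functions specified by finitely many boxes. Their linear bound extends to this case.

\begin{theorem}\label{thm:boxes}
Suppose that $\Q^d$ is covered by boxes of total size $n$, possibly overlapping, on each of which $\gamma:\Q^d\to\Sigma$ is constant. Then $\gamma$ can be learned with $O(n)$ queries, with a constant independent of $d$ and $\Sigma$. The hypotheses are partitions into labeled boxes, and the time is polynomial for every fixed $d$. If $|\Sigma|=2$, no membership queries are needed.
\end{theorem}

\paragraph{Comparison with earlier work.}
On a finite grid, Bshouty et al.\ \cite{bggm} learn unions of boxes with a number of counterexamples that does not depend on the grid size. Theorem~\ref{thm:lower}(2) shows that a polynomial-time learner over $\Q$ must pay an additional term. Daga and Ramu \cite{daga} determine the exact mistake bound for unions of intervals on a finite ordered set. There, all endpoints have the same known precision. Our term $n^{2/3}$ comes from not knowing how the $n$ bits are divided among the bounds. The halving adversary behind Theorem~\ref{thm:lower}(1) is a classical method; see \cite{maassturan}.

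For a rational in $(0,1)$ with denominator at most a known $b$, Kwek and Mehlhorn \cite{kwek} use $2\log b+O(1)$ comparisons. When $b$ is unknown, Weyers and Vinodchandran \cite{weyers} use $2.5849\log b$ comparisons, and their preprint asks whether one can come close to $2\log b$. Corollary~\ref{cor:search} gives $2\log b+O(\log\log b)$. Searching according to weights goes back to Gilbert and Moore \cite{gilbert}, and nearly optimal unbounded search over the integers to Bentley and Yao \cite{bentley}.

Boxes over the integers have been studied extensively \cite{bggm,beimel,markgraf}. The closest result to Theorem~\ref{thm:boxes} is due to Maass and Warmuth \cite{maasswarmuth}, who simulate Littlestone's Winnow \cite{littlestone} with one implicit weight for each box of a finite grid. Our proof uses their method. We add initial weights on all rational boxes, and a rounding step that turns the weighted vote into polynomially many boxes.

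Sections~\ref{sec:tools} and~\ref{sec:algorithm} develop the algorithm for Theorem~\ref{thm:upper}, and the appendix contains all proofs. We first present the application to automata.

\section{Learning symbolic automata}\label{sec:sfa}

\paragraph{Symbolic automata.}
An \emph{inequality formula} is built with $\wedge$ and $\vee$ from comparisons of a variable $x$ with rational coefficients. A \emph{symbolic finite automaton} (SFA) is a finite automaton over the alphabet $\Q$ whose transitions carry such formulas. A transition can read every letter that satisfies its formula. We consider deterministic SFAs, in which at most one transition applies to each state and letter. The size of an SFA is its number of states, transitions, and formula symbols, plus the sizes of its coefficients.

Let $\cL\subseteq\Q^*$ be accepted by a deterministic SFA of size $n$. For a word $u$, the \emph{transition function} $\delta_u(x)=(ux)^{-1}\cL$ is finite piecewise and depends only on the residual $u^{-1}\cL=\{w\mid uw\in\cL\}$. Let $s$ be the number of residuals, and let $t$ be the total number of intervals of their transition functions. Every non-empty residual is the language of some state, and the bounds of its transition function are coefficients on the transitions leaving that state. Hence $s\le t=O(n)$, and all these bounds together have size at most $2n$.

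\paragraph{Learning SFAs using MAT.}
Hagedorn et al.\ combine their algorithm with the reduction of Argyros and D'Antoni \cite{argyros}. They obtain $O(n^3)$ equivalence queries and $O(n^3\log m)$ membership queries, where $m$ is the number of letters in the longest counterexample. Our searches need not be restarted when a state is discovered, which leads to better bounds.

\begin{theorem}\label{thm:sfa}
Deterministic SFAs can be learned in polynomial time with
\[
(s+t)/2+O(\log\log n)
\]
equivalence queries and
\[
O\big(n+st+(t+\log\log n)\log m\big)
\]
membership queries. In particular, $O(n)$ equivalence queries and $O(n^2+n\log m)$ membership queries suffice.
\end{theorem}

Mens and Maler \cite{mens} obtain a comparable number of equivalence queries from a teacher that returns minimal counterexamples. The bound of Irie et al.\ \cite{irie} is linear in the number of states, but it assumes that the guards can be learned from counterexamples and depends on how many letters this takes. Theorem~\ref{thm:sfa} holds for every teacher. Its proof uses the counterexample analysis of Rivest and Schapire \cite{rivest}.

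\section{Brackets and weights}\label{sec:tools}

We now introduce the two ingredients of the algorithm. Brackets record where a bound must lie, and weights determine where to look inside a bracket.

\paragraph{Reduction to a ray.}
Let $X=\Q\cap[1,\infty)$. For a finite piecewise function on $X$, we define $k$ and the bounds as before, and we define $n$ by \eqref{eq:half}. The four maps $x,-x,1/x,-1/x$ preserve size, and the images of $X$ under them cover $\Q\setminus\{0\}$.

\begin{proposition}\label{prop:ray}
If Theorem~\ref{thm:upper} holds for functions on $X$, then it holds for functions on $\Q$.
\end{proposition}

In this section and the next, the domain is $X$.

\paragraph{Brackets.}
A \emph{sample} $D$ is a finite set of points together with their labels under $\gamma$. A \emph{bracket} of $D$ is an interval $[p,q]$ whose endpoints are consecutive points of $D$ with different labels.

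\begin{proposition}\label{prop:brackets}
The brackets of a sample can be assigned distinct indices $j<k$ so that each bracket contains its bound $c_j$.
\end{proposition}

\paragraph{Weights.}
For integers $T\ge1$ and $i,e,j\ge0$, define
\begin{gather*}
u_T(i)=\frac{T}{(T+i)(T+i+1)},\\
P_{e,j}=\{(a,b)\in\mathbb{Z}^2\mid 2^j\le b<2^{j+1},\ 2^eb\le a<2^{e+1}b\}.
\end{gather*}
The sum $\sum_{i\ge L}u_T(i)$ telescopes to $T/(T+L)$. Let $\nu_{e,j}$ be the distribution of $a/b$ for a uniformly chosen $(a,b)\in P_{e,j}$. Then
\[
\mu_T=\sum_{e,j\ge0}u_T(e)\,u_T(j)\,\nu_{e,j}
\]
is a probability distribution on $X$.

\begin{proposition}\label{prop:weights}
For every $r\in X$, the quantity $\mu_T(r)/T^2$ is non-increasing in $T$, and
\[
\mu_T(r)\ge W_T(\size{r}),\qquad\text{where}\quad W_T(z)=\frac{2^{-z}}{8T^2(1+z/T)^4}.
\]
\end{proposition}

\paragraph{Splitting an interval.}
A bound may be an endpoint of its bracket, and then its weight is not seen in the interior. We therefore place a copy of each weight slightly to either side. For an integer $N\ge T$, let
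\[
\eps=2^{-N-1},\qquad \eta=W_T(N)/4,\qquad
\lambda(I)=\mu_T(I)+\mu_T(I-\eps)+\mu_T(I+\eps).
\]
Directly from the definition,
\begin{equation}\label{eq:endpoint}
\lambda((p,q))\ge\mu_T(r)\qquad\text{whenever } q-p>\eps \text{ and } r\in[p,q].
\end{equation}
Although $\lambda$ has infinite support, it can be split efficiently.

\begin{proposition}\label{prop:split}
Given $1\le p<q\le2^N$ and an integer $M\ge2$, one can compute at most $M-1$ points of $(p,q)$, each with $O(N)$ bits, that cut $(p,q)$ into open intervals of $\lambda$-weight at most $\lambda((p,q))/M+\eta$. The time is polynomial in $M$, $N$, and the bit lengths of $p$ and $q$.
\end{proposition}

\section{The learning algorithm}\label{sec:algorithm}

The learner maintains a sample $D$ and chooses a point, the \emph{pivot}, in each bracket. We first explain how either kind of query shrinks a bracket to one side of its pivot. We then specify the pivots and count the queries.

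\paragraph{Building a consistent representation.}
The hypothesis $\rep_D$ agrees with $D$ on the sample points. A point $y$ in the interior of a bracket $[p,q]$ with pivot $x$ gets the label $\gamma(p)$ if $y\le x$, and $\gamma(q)$ otherwise. Every other point gets the label of a nearest sample point. If $D$ is empty, $\rep_D$ is any constant function.

A \emph{step} is the addition to $D$ of a point $y$ in the interior of a bracket $[p,q]$. If $y$ is a counterexample to $\rep_D$, then $[p,y]$ is a bracket when $y\le x$, and $[y,q]$ is a bracket when $y>x$. We call that bracket the \emph{successor} of $[p,q]$. If $y=x$ is a membership query, at least one half is a bracket, and we choose one such half as the successor. In all cases, the successor lies in $[p,x]$ or in $[x,q]$.

A \emph{chain} is a maximal sequence of brackets, each the successor of the previous one. Every current bracket is the last member of exactly one chain, and no chain ever disappears.

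\paragraph{Choosing the pivots.}
The learner has two parameters, a capacity $K$ and a precision $N\ge K^2$. An \emph{epoch} is a maximal period in which neither changes. The capacity is a power of $4$, and we use the weights of Section~\ref{sec:tools} with
\[
T=\max(1,\theta\sqrt K).
\]
Here $\theta\le1/2$ is an absolute constant, a power of $2$ fixed in the proof of Theorem~\ref{thm:algorithm}.

A \emph{candidate} is a point of $X$ of size at most $N$. Candidates are at most $2^N$ and have denominators at most $2^{N/2}$, so two of them differ by at least $2\eps$. The \emph{grid} of an epoch consists of $2^N$ and the points given by Proposition~\ref{prop:split} for $(1,2^N)$ and $M=K$.

Before each query, every bracket will contain a candidate. The pivot of $[p,q]$ is given by the first applicable rule.
\begin{enumerate}
\item If $[p,q]$ contains exactly one candidate, take it. If this candidate is $p$ or $q$, we call the bracket \emph{settled}.
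\item If $(p,q)$ contains a grid point, take one.
\item Let $[p_0,q_0]$ be the first bracket of this chain, in this epoch, to which Rules~1 and~2 do not apply. If $p_0+\eps$ or $q_0-\eps$ lies in $(p,q)$, take such a point.
\item Take the point given by Proposition~\ref{prop:split} for $(p,q)$ and $M=2$.
\end{enumerate}
Rule~4 is well defined. Indeed, the bracket contains two candidates, so $p<2^N$, and then $q\le2^N$ because Rule~2 does not apply. Also, $\lambda((p,q))\ge4\eta$ by \eqref{eq:endpoint}, so Proposition~\ref{prop:split} must return a point. A step under Rule~4 is a \emph{median step}.

\begin{algorithm}[t]
\caption{The learning algorithm on $X$, in mode (a) or (b)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $D\gets\emptyset$, \ $K\gets4$, \ $N\gets16$
\LOOP
\IF{in mode (a) and some $y\in\{1,2^N+1\}$ is outside the convex hull of $D$}
\STATE ask $\MQ(y)$ \label{l:hull}
\ELSIF{in mode (a) and some bracket is not settled}
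\STATE let $y$ be its pivot and ask $\MQ(y)$
\ELSE
\STATE ask $\EQ(\rep_D)$, and \textbf{return} $\rep_D$ if it is correct
\STATE let $y$ be the counterexample and obtain $\gamma(y)$
\ENDIF
\STATE add $(y,\gamma(y))$ to $D$
\WHILE{some bracket contains no candidate}
\STATE $N\gets N^2$ \label{l:precision}
\ENDWHILE
\WHILE{there are more than $K$ brackets}
\STATE $K\gets4K$, then $N\gets\max(N,K^2)$
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Counting the queries.}
Algorithm~\ref{alg:main} gives the learner. Consider its run up to the end of any iteration. Let $g\le k-1$ be the number of chains at that time, and let $S$ be the sum of the capacities of all epochs so far. The precision is squared only when the sample proves that some bound has size greater than $N$. This controls both $S$ and the equivalence queries.

\begin{proposition}\label{prop:epochs}
Line~\ref{l:precision} is executed at most $\log\log n$ times, and $S=O(g+\sqrt n)$. In mode (a), there are at most $g/2+\log\log n$ counterexamples.
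\end{proposition}

\begin{proposition}\label{prop:other}
The number of queries exceeds the number of median steps by $O(S)$. The constants here and in Proposition~\ref{prop:epochs} do not depend on $\theta$.
\end{proposition}

It remains to count the median steps. Each essentially halves the weight of a bracket, while a change of epoch loses only a constant factor.

\begin{proposition}\label{prop:median}
Suppose that a chain has existed during $E$ epochs and has made $H\ge1$ median steps. If its current bracket contains a rational of size $z$, then, for the current $K$ and $T$,
\begin{equation}\label{eq:chain}
H\le z+\log(T^2/K)+4\log(1+z/T)+13E .
\end{equation}
\end{proposition}

We apply this to the bound in each bracket. By \eqref{eq:half}, the terms $z$ sum to at most $n/2$. For small $\theta$, the term $\log(T^2/K)$ is negative enough to pay for all constant costs of a chain, with one query to spare. The remaining excess is at most about $g\,(4\log(1+n/(\theta g^{3/2}))-1)$, which is $O(n^{2/3})$ for every $g$.

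\begin{theorem}\label{thm:algorithm}
Algorithm~\ref{alg:main} learns every finite piecewise function on $X$ within the time and query bounds of Theorem~\ref{thm:upper}.
\end{theorem}

Together with Proposition~\ref{prop:ray}, this proves Theorem~\ref{thm:upper}.

\section{Conclusions and future work}

The deterministic query complexity of finite piecewise functions over $\Q$ is $n/2+\Theta(n^{2/3})$. One polynomial-time learner attains it while also making the optimal $k/2+\Theta(\log\log n)$ equivalence queries. The same search improves the learning of symbolic automata, and a linear number of queries remains sufficient in every dimension.

Several questions remain. Our lower bounds do not cover the expected cost of randomized learners. We have not determined the constant in the second term, or whether the membership bound of Theorem~\ref{thm:sfa} is optimal. Finally, the running time in Theorem~\ref{thm:boxes} is exponential in $d$. Disjoint boxes on a finite grid can be learned in time polynomial in $d$ \cite{beimel}, and it would be interesting to combine such a running time with a linear number of queries.

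\appendix

\section{Proofs of Section 5}

We use two known algorithmic facts.
\begin{itemize}
\item[(F1)] A fraction of least denominator in a given interval can be computed in polynomial time from the continued fractions of the endpoints. In an interval of positive rationals, it can be chosen to have the least numerator as well, and hence the least size \cite{gkp,kwek}.
\item[(F2)] The integer points of a rational polygon can be counted in polynomial time \cite{barvinok}. Strict inequalities are allowed, since they can be made weak after clearing denominators.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:ray}}

Consider the four functions $\gamma\circ\phi$ on $X$, where $\phi(x)\in\{x,-x,1/x,-1/x\}$. Each bound of $\gamma\circ\phi$ comes from a pair $I_j,I_{j+1}$ whose members both meet $\phi(X)$, and it has the same size as $c_j$. No pair does this for two different maps. Otherwise, both intervals would contain a point of $\{-1,0,1\}$ lying between the two images. Thus the four functions together have at most $k-1$ bounds, and their values of $n$ sum to at most $\size{\gamma}$.

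Run a learner for each function until all four wait for an equivalence query. Submit the combination of their hypotheses, using the first two at $\pm1$ and a guessed label at $0$. A counterexample at $0$ corrects the guess, which happens at most once. Any other counterexample is passed to the responsible learner, while the others keep waiting. Each learner sees an initial part of a valid run. The query counts are therefore at most the sums of the four counts, plus $O(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:brackets}}

Assign to $[p,q]$ the index $j$ with $p\in I_j$. Since $\gamma(q)\ne\gamma(p)$, the point $q$ lies in a later interval, so $j<k$ and $c_j\in[p,q]$. Every bracket further to the right has left endpoint at least $q$, and so receives a larger index. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}

The first claim holds because $u_T(i)/T$ decreases in $T$. For the second, let $r=a/b$ be irreducible of size $z$, and put $e=\lfloor\log r\rfloor$ and $j=\lfloor\log b\rfloor$. Then $(a,b)\in P_{e,j}$, and
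\[
|P_{e,j}|\le2^{e+2j+1}\le2ab=2^{z+1}.
\]
Since $e,j\le z$, both $u_T(e)$ and $u_T(j)$ are at least $T/(2(T+z)^2)$. The claim follows from $\mu_T(r)\ge u_T(e)u_T(j)/|P_{e,j}|$. \qed

\subsection{Proof of Proposition~\ref{prop:split}}

We first treat measures of finite support.

\begin{lemma}\label{lem:quantile}
Let $\nu$ be a finite measure supported on fractions whose absolute values and denominators are at most $B$. Given exact evaluation of $\nu$ on intervals, one can find at most $M-1$ points of its support that cut $\Q$ into open intervals of weight at most $\nu(\Q)/M$. This takes polynomially many operations and evaluations in $M$ and $\log B$.
\end{lemma}

\begin{proof}
If $\nu=0$, take no points. Otherwise, for $0<i<M$, take the least $x_i$ with $\nu((-\infty,x_i])\ge i\,\nu(\Q)/M$. These points lie in the support and have the required property. Bisection locates $x_i$ in an interval of length less than $B^{-2}$. It is the only fraction there with denominator at most $B$, so (F1) recovers it.
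\end{proof}

Conditioned on $b$, a sample from $\nu_{e,j}$ is uniform on $2^eb$ equally spaced points of $[2^e,2^{e+1})$. Hence, for any interval $I$, the value $\nu_{e,j}(I)$ is within $2^{-j}$ of the proportion of $[2^e,2^{e+1})$ covered by $I$. It follows that
\[
|\nu_{e,j}(I)-\nu_{e,L}(I)|\le2^{1-L}\qquad\text{for } j\ge L .
\]
Take $L=\lceil\log(12/\eta)\rceil$, which is $O(N)$ because $T\le N$, and define
\[
\mu'=\sum_{e\le N}u_T(e)\Big(\sum_{j<L}u_T(j)\,\nu_{e,j}+\frac{T}{T+L}\,\nu_{e,L}\Big).
\]
Define $\lambda'$ from $\mu'$ as $\lambda$ was defined from $\mu_T$. The omitted terms with $e>N$ put no weight below $2^{N+1}$. So, for every interval $I\subseteq[1,2^N]$,
\[
|\lambda'(I)-\lambda(I)|\le6\cdot2^{-L}\le\eta/2 .
\]
By (F2), $\lambda'(I)$ can be computed exactly in polynomial time. The points in the support of $\lambda'$ have $O(N)$ bits. Apply Lemma~\ref{lem:quantile} to the restriction of $\lambda'$ to $(p,q)$. Each resulting piece of $(p,q)$ has $\lambda$-weight at most
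\[
\lambda'((p,q))/M+\eta/2\le\lambda((p,q))/M+\eta ,
\]
as required. \qed

\section{Proofs of Section 6}

Adding a sample point increases the number of brackets by at most two. Hence at most $K+2\le2K$ chains exist during an epoch of capacity $K$. At the end of an iteration, $g\le K\le4\max(g,1)$.

The brackets of a chain are nested. Within one epoch, a chain therefore uses Rules~2, 3, 4, and~1 in this order, possibly skipping some. Finally, a step in a settled bracket yields a successor without candidates, and so ends the epoch. For example, if the pivot of $[p,q]$ is $p$, the successor is $[y,q]$ with $y>p$.

\subsection{Proof of Proposition~\ref{prop:epochs}}

When line~\ref{l:precision} is reached, Proposition~\ref{prop:brackets} gives a bound that is not a candidate. Thus $K^2\le N<n/2$ at that moment. The precision starts at $16$, never decreases, and is squared by this line. So the line is executed at most $\log\log n$ times, and the capacities of the epochs that it ends sum to at most $2\sqrt n$. The capacities of the other epochs are distinct powers of $4$, each at most $4\max(g,1)$. This proves $S=O(g+\sqrt n)$.

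In mode (a), an equivalence query is made only when all brackets are settled and the convex hull of $D$ contains $[1,2^N+1]$. A counterexample between consecutive points with equal labels creates two new chains, which happens at most $g/2$ times. Any other counterexample lies in a settled bracket or to the right of the whole sample. In both cases it creates a bracket without candidates, and line~\ref{l:precision} is executed. \qed

\subsection{Proof of Proposition~\ref{prop:other}}

Each iteration adds a new sample point at the cost of one query. In mode (a), a second query may be needed for the label of a counterexample. By the previous proof, there are $O(S)$ such queries. We now count the points that are not added by median steps.

Line~\ref{l:hull} adds at most two points per epoch. A counterexample outside all brackets is either the first sample point or starts a new chain, so there are at most $g+1=O(S)$ of these. In each epoch, a chain makes at most two steps under Rule~3. It also makes at most two under Rule~1, because after the first its bracket is settled or has no candidate.

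Consider a step under Rule~2 that adds $y$ to a bracket $[p,q]$. There are three cases.
\begin{itemize}
\item The point $y$ is a grid point. This happens at most $K$ times per epoch.
\item It is not a grid point, and both $(p,y)$ and $(y,q)$ contain grid points. Then the gap between consecutive grid points that contains $y$ lies inside $(p,q)$. So $y$ is the first sample point in this gap, which happens at most $K$ times per epoch.
\item It is not a grid point, and all grid points of $(p,q)$ lie on one side of $y$. The pivot lies on that side, so the successor lies on the other and has no interior grid point. This happens at most once per chain and epoch.
\end{itemize}
Each epoch thus has $O(K)$ steps that are not median steps. Neither this count nor the previous proof uses the value of $\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:median}}

We start with a single epoch.

\begin{lemma}\label{lem:epoch}
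Suppose that a chain makes $h\ge1$ median steps in an epoch with parameter $T$. Let $J=(p_0,q_0)$ be as in Rule~3, and let $J'$ be the interior of the bracket just before the last of these steps. Then, for every $r$ in the closure of $J'$,
\[
\max\{\mu_T(J'),\mu_T(r)\}\le12\cdot2^{-h}\,\mu_T(J).
\]
\end{lemma}

\begin{proof}
Let $w_i$ be the $\lambda$-weight of the interior of the bracket before the $i$-th median step. Each of these brackets contains two candidates, so it has length at least $2\eps$. By \eqref{eq:endpoint} and Proposition~\ref{prop:weights}, $w_i\ge W_T(N)=4\eta$.

The first of them has neither $p_0+\eps$ nor $q_0-\eps$ in its interior. Being longer than $\eps$, it lies in $[p_0+\eps,q_0-\eps]$. Its interior, shifted by $0$ or $\pm\eps$, therefore stays in $J$. Hence $w_1\le3\mu_T(J)$.

A successor lies on one side of the pivot, so $w_{i+1}\le w_i/2+\eta$. Equivalently, $w_{i+1}-2\eta\le(w_i-2\eta)/2$. Using $w_h\ge4\eta$, we obtain
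\[
w_h\le2(w_h-2\eta)\le2^{2-h}w_1\le12\cdot2^{-h}\mu_T(J).
\]
Finally, $\mu_T(J')\le w_h$ by definition, and $\mu_T(r)\le w_h$ by \eqref{eq:endpoint}.
\end{proof}

Number the epochs in which the chain makes median steps as $1,\dots,f$, where $f\le E$. Write $K_i,T_i,h_i,J_i,J_i'$ for their data, and put $\pi_i=\mu_{T_i}/T_i^2$. Let $r$ be the given rational of size $z$. We have $J_{i+1}\subseteq J_i'$, and $r$ lies in the closure of $J_f'$. Lemma~\ref{lem:epoch} and the monotonicity in Proposition~\ref{prop:weights} give
\begin{align*}
\pi_{i+1}(J_{i+1})&\le\pi_i(J_i')\le12\cdot2^{-h_i}\pi_i(J_i)\qquad(i<f),\\
\mu_T(r)/T^2&\le\pi_f(r)\le12\cdot2^{-h_f}\pi_f(J_f).
\end{align*}
The interval $J_1$ lies in $(1,2^N)$ and contains no grid point, for the precision and grid of its epoch. The total $\lambda$-weight is $3$, and $\eta\le2^{-N}\le1/K_1$ in that epoch. Thus $\mu_{T_1}(J_1)\le4/K_1$. Moreover, $(T/T_1)^2\le K/K_1\le4^E$. Combining these inequalities,
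\[
W_T(z)\le\mu_T(r)\le12^E\,2^{-H}\Big(\frac{T}{T_1}\Big)^2\frac{4}{K_1}\le\frac{4\cdot192^E\,2^{-H}}{K}.
\]
Taking logarithms and using $5+E\log192\le13E$ yields \eqref{eq:chain}. \qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}

Let $Q$ be the number of queries up to the end of an arbitrary iteration. If $g=0$, then $Q=O(\sqrt n)$ by Propositions~\ref{prop:epochs} and~\ref{prop:other}. Assume $g\ge1$. Proposition~\ref{prop:brackets} assigns to the chains bounds of sizes $z_1,\dots,z_g$ with $\sum_iz_i\le n/2$.

We sum \eqref{eq:chain} over all chains. For a chain with $H=0$, that inequality can fail only if $z_i<\log(K/T^2)\le2\log(1/\theta)$, and then it fails by at most $2\log(1/\theta)$. The number of bounds this small is at most a constant depending on $\theta$. These chains therefore cause only a constant error.

The values $E$ sum to at most $2S$. By concavity and $T\ge\theta\sqrt g$,
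\[
\sum_i\log(1+z_i/T)\le g\log(1+x),\qquad\text{where } x=\frac{n}{\theta g^{3/2}} .
\]
Propositions~\ref{prop:epochs} and~\ref{prop:other} now give a constant $C$, independent of $\theta$, such that
\[
Q\le\frac n2+g\big(\log(T^2/K)+C\big)+4g\log(1+x)+O_\theta(\sqrt n).
\]
Fix $\theta$ so that $2\log\theta\le-C-1$. If $\theta\sqrt K\ge1$, then $\log(T^2/K)+C\le-1$. Otherwise, $g\le K<\theta^{-2}$ is bounded by a constant. In both cases,
\[
Q\le\frac n2+g\big(4\log(1+x)-1\big)+O(\sqrt n).
\]
The middle term is negative if $n=0$. For $n>0$, it equals
\[
(n/\theta)^{2/3}\cdot\frac{4\log(1+x)-1}{x^{2/3}} .
\]
The last fraction is continuous for $x>0$, is negative near $0$, and tends to $0$ at infinity. So it is bounded above, and $Q\le n/2+O(n^{2/3})$.

This bound holds after every iteration, so the algorithm stops, which it does only with a correct hypothesis. Proposition~\ref{prop:epochs} and $g\le k-1$ give the claim for mode (a). Mode (b) makes no membership queries by construction.

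It remains to bound the time. We always have $K=O(n)$ and $N\le\max(16,n^2,K^2)$. By (F1), we can test whether an interval contains a candidate and find one. Repeating the test on both sides of it decides whether it is unique. The grid and Rule~4 are covered by Proposition~\ref{prop:split}. Every sample point or pivot is obtained from a counterexample, or from a number with $O(N)$ bits, by adding $O(n)$ terms $\pm\eps$ from various epochs. These terms have the common denominator $2^{N+1}$. Hence all numbers have polynomial length throughout the run. \qed

\section{Remaining proofs of Section 3}

\subsection{Proof of Theorem~\ref{thm:lower}(1)}

Let $n$ be large, and put
\[
\sigma=\lfloor n^{1/3}\rfloor,\qquad\rho=\lfloor\sigma/32\rfloor,\qquad g=\sigma\rho,\qquad\beta=1+1/\rho .
\]
The target will have one bound in each cell $C_i=(\beta^{2i-2},\beta^{2i})$, for $1\le i\le g$.

\begin{lemma}\label{lem:count}
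For every real $z\ge8\sigma$, each cell contains at least $2^z/(8\rho^2)$ rationals whose size lies in $(z-3/\rho,z)$.
\end{lemma}

\begin{proof}
Choose positive reals $a_0,b_0$ with $a_0/b_0=\beta^{2i-1}$ and $\beta^2a_0b_0=2^z$. Since $\beta^{2g}\le2^{3\sigma}$ and $\beta^2\le2$, we have $a_0\ge b_0\ge2^{2\sigma}$. Consider the integer pairs with $a_0<a<\beta a_0$ and $b_0<b<\beta b_0$. Each has $a/b\in C_i$ and $\log(ab)\in(z-3/\rho,z)$, because $2\log\beta<3/\rho$.

There are at least $(a_0/\rho-1)(b_0/\rho-1)$ such pairs. The number that are not coprime is at most
\[
\sum_{2\le\ell\le2b_0}\Big(\frac{a_0}{\rho\ell}+1\Big)\Big(\frac{b_0}{\rho\ell}+1\Big)
\le\Big(\frac{\pi^2}{6}-1\Big)\frac{a_0b_0}{\rho^2}+\frac{a_0+b_0}{\rho}\ln(2b_0)+2b_0 .
\]
As $a_0\ge b_0\ge2^{2\sigma}$ and $\rho\le\sigma$, at least $(2-\pi^2/6-o(1))\,a_0b_0/\rho^2$ pairs are coprime, uniformly in $z$ and $i$. For large $n$, this is at least $a_0b_0/(4\rho^2)\ge2^z/(8\rho^2)$.
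\end{proof}

\paragraph{Counting targets.}
Let $V_0$ be the set of tuples $(r_1,\dots,r_g)\in C_1\times\dots\times C_g$ of total size at most $n/2$. Choose $z_1,\dots,z_{g-1}$ freely from the $g$ values
\[
8\sigma+3j/\rho\qquad(0\le j<g),
\]
which are all less than $11\sigma$. Put $z_g=n/2-\sum_{i<g}z_i$. Since $11\sigma g\le n/2$, we have $z_g\ge8\sigma$. For each choice, Lemma~\ref{lem:count} gives at least $2^{n/2}/(8\rho^2)^g$ tuples of $V_0$. Different choices give disjoint sets of tuples. Therefore
\[
|V_0|\ge\frac{g^{g-1}\,2^{n/2}}{(8\rho^2)^g}=\frac{2^{n/2}}{g}\Big(\frac{\sigma}{8\rho}\Big)^g\ge\frac{2^{n/2+2g}}{g}.
\]

\paragraph{The teacher.}
The teacher maintains a set $V\subseteq V_0$ and intervals $[p_i,q_i]$ with $p_i<q_i$, such that $r_i\in[p_i,q_i]$ for every tuple in $V$. Initially $V=V_0$, and $[p_i,q_i]$ is the closure of $C_i$. A tuple defines a function that starts with label $0$ and switches at each $r_i$. The point $r_i$ takes the label on its left if $r_i=p_i$, and the label on its right otherwise. These functions are distinct, have size at most $n$, and agree outside the open intervals $(p_i,q_i)$. Every point whose label is revealed will be kept outside these open intervals.

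To give a point $x\in(p_i,q_i)$ the label of $p_i$, the teacher sets $p_i=x$ and keeps the tuples with $r_i\ge x$. To give it the label of $q_i$, it sets $q_i=x$ and keeps those with $r_i\le x$. A tuple with $r_i=x$ survives either choice, since the size does not depend on which side of a bound is closed.

A membership query outside the open intervals has a forced answer. For one inside, the teacher chooses a label that keeps at least half of $V$.

For an equivalence query, it takes a coordinate $i$ that is not yet \emph{frozen}; initially none is. Let $x$ be a median of $r_i$ over $V$, so that at least half of the tuples have $r_i\le x$ and at least half have $r_i\ge x$.
\begin{itemize}
\item If $x\in(p_i,q_i)$, the teacher gives $x$ the label opposite to the hypothesis and returns $x$. At least half of $V$ survives.
\item If $x\in\{p_i,q_i\}$, at least half of the tuples have $r_i=x$. The teacher keeps only these, freezes $i$, and tries another coordinate.
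\end{itemize}
Each coordinate is frozen at most once. After $\tau$ answers and any amount of freezing, $|V|\ge2^{-\tau-g}|V_0|$. As long as $\tau<\log|V_0|-g$, at least two tuples remain. So the learner cannot stop. Moreover, some coordinate stays unfrozen, and the next query can be answered as described. The number of queries is therefore at least
\[
\log|V_0|-g\ge n/2+g-\log g\ge n/2+n^{2/3}/33
\]
for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(2)}

The teacher maintains a current target and answers membership queries according to it. It changes the target only at \emph{unseen} points, which have been neither queried nor returned. The run so far is then always a valid run on the current target, so the learner's time bound applies with the current size. The learner cannot stop before a positive answer, since finitely many labels do not determine a target.

In the first stage, the target is the indicator of $(r,\infty)$, starting with $r=1$. Suppose that $M\ge2$ bounds its size and the bit lengths of the counterexamples so far. At the next equivalence query, all seen points have $M^{O(1)}$ bits. Hence there is $L\le M^{O(1)}$ such that $(r,r+2^{-L}]$ contains no seen point. Put $y=r+2^{-L}$. If the hypothesis labels $y$ by $1$, the teacher replaces $r$ by $y$. In either case, it returns $y$ as a counterexample. Such a round replaces $M$ by at most $M^{C}$, for a constant $C>1$ depending on the learner. So $\Omega(\log\log n)$ rounds can be played with $M\le n/2$.

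The second stage has $\lfloor k/2\rfloor-1$ rounds. At each equivalence query, only $n^{O(1)}$ points have been seen. The teacher picks an unseen negative integer $y$ of size $O(\log n)$. If the hypothesis labels $y$ by $0$, the teacher changes the label of this one point to $1$. It then returns $y$. A round adds at most two intervals and $O(\log n)$ to the size. For small enough $c$, the target thus keeps size at most $n$ and has at most $k$ intervals. Together, the two stages force $k/2+\Omega(\log\log n)$ equivalence queries. \qed

\subsection{Proof of Corollary~\ref{cor:search}}

After comparisons with $-1,0,1$ and a change of variable, we may assume $\alpha>1$. Run Algorithm~\ref{alg:main} in mode (a) on the indicator of $(\alpha,\infty)$. Answer membership queries by comparisons, and stop at the first equality.

Suppose that the algorithm reaches an equivalence query. Then $\alpha$ lies in the interior of a settled bracket or beyond $2^N+1$, so $\size{\alpha}>N$. We execute line~\ref{l:precision} instead of making the query. There is at most one chain, so $K=4$ and $T=1$ throughout. With $z=\size{\alpha}$, there are $O(\log\log z)$ epochs, each with $O(1)$ queries besides the median steps. By \eqref{eq:chain}, the total is $z+O(\log z)$. \qed

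\subsection{Proof of Theorem~\ref{thm:boxes}}

\paragraph{Initial weights.}
Draw a random constraint on one coordinate as follows. Choose a level $\ell\ge1$ with probability $2^{-\ell}$. Then choose integers $a\in[-2^\ell,2^\ell]$ and $b\in[1,2^\ell]$, and one of the five forms
\[
x<a/b,\qquad x\le a/b,\qquad x>a/b,\qquad x\ge a/b,\qquad\textbf{true},
\]
all uniformly. A \emph{description} is an outcome of $2d$ independent draws, two per coordinate. It \emph{contains} the points that satisfy all its constraints. Every box of size $z$ has a description of probability $2^{-O(z)}$.

When a label $A$ is first seen, we create for it a weight on every description, initially equal to its probability. Let $F_A(x)$ be the total weight of the descriptions containing $x$. Below, we construct a set $H_A$ such that
\begin{equation}\label{eq:round}
x\in H_A\ \Rightarrow\ F_A(x)\ge1/4,\qquad x\notin H_A\ \Rightarrow\ F_A(x)\le1 .
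\end{equation}
The hypothesis gives $x$ the first seen label $A$ with $x\in H_A$, or a default label if there is none.

\paragraph{Updates.}
We use the updates of Winnow \cite{littlestone}. Let $y$ be a counterexample with label $A$. If $A$ is new, we only create its weights. Otherwise, if $y\notin H_A$, we \emph{promote} $A$ by doubling its weights on the descriptions containing $y$. In the remaining case, $y\in H_{A'}$ for the predicted label $A'\ne A$. We then \emph{demote} $A'$ by setting its weights on the descriptions containing $y$ to zero.

Let $n_A\ge1$ be the total size of the covering boxes with label $A$. For each of these boxes, fix a description as above. Its weight for $A$ is never set to zero. By \eqref{eq:round}, this weight is at most $1$ just before it is doubled. Every promotion of $A$ doubles at least one of these weights, so there are $O(n_A)$ promotions.

The total weight for $A$ starts at $1$. It grows by at most $1$ in a promotion and falls by at least $1/4$ in a demotion. So there are also $O(n_A)$ demotions. Summing over the labels gives $O(n)$ counterexamples. Membership queries are used only for their labels.

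\paragraph{Rounding to boxes.}
Consider the $\tau$-th hypothesis and fix $A$. The total weight is at most $\tau$, and each weight is at most $2^\tau$ times its initial value. Put $L=\tau+\lceil\log(8d)\rceil$, and ignore for now the descriptions having a level above $L$. Their weight is at most $2^\tau\cdot2d\cdot2^{-L}\le1/4$. The resulting function $F'$ satisfies $F_A-1/4\le F'\le F_A$.

For each coordinate, let every remaining description put its weight on each of its two coefficients $a/b$ for that coordinate. This measure has total weight at most $2\tau$. Lemma~\ref{lem:quantile} with $M=8d\tau$ partitions the axis into single points and open intervals of weight at most $1/(4d)$. The product of these partitions has at most $(16d\tau)^d$ boxes.

If a description contains exactly one of two points in such a box, then one of its coefficients lies in an open side of the box. Hence $F'$ varies by at most $1/4$ on each box. Choose one point per box, and put the box in $H_A$ if $F'\ge1/2$ at that point. Then $F_A\ge1/4$ on $H_A$, and $F_A\le1/2+1/4+1/4$ elsewhere. This proves \eqref{eq:round}.

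\paragraph{Running time.}
As in \cite{maasswarmuth}, the weights are kept implicit. The coordinates of the past counterexamples, and of the point or interval being evaluated, cut each axis into $O(\tau)$ points and open intervals. Group the descriptions by the forms of their constraints and the parts containing their coefficients. For fixed $d$, there are $O(\tau^{2d})$ groups. All members of a group have undergone the same updates and contribute to the evaluation in the same way.

The initial weight of a group is a product of $2d$ sums over the levels $\ell\le L$, and each term is computable by (F2). Thus $F'$ and the coordinate measures can be evaluated exactly in polynomial time. At most $\tau$ labels have been seen, so the common refinement of their partitions has polynomially many boxes. The hypothesis is constant on each of them. \qed

\section{Proofs of Section 4}

\subsection{Proof of Theorem~\ref{thm:sfa}}

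\paragraph{The table.}
The learner keeps a set $U$ of words, initially containing only the empty word, and a set $V$ of suffixes, initially empty. Let $\row(w)=([wv\in\cL])_{v\in V}$, where $[\cdot]$ denotes the truth value. The words of $U$ always have distinct rows. They therefore have distinct residuals, and $|U|\le s$.

For each $u\in U$, we store $[u\in\cL]$ and the row of $u$ followed by the letter $0$. We also store four samples on $X$, one for each map $\phi$ in the proof of Proposition~\ref{prop:ray}. In these, the label of $x$ is $\row(u\,\phi(x))$. Whenever a stored word has a row different from all rows of $U$, we add it to $U$. Whenever $V$ grows, we extend all stored rows. This may create brackets, but never destroys one.

Different labels imply different values of $\delta_u$. By Proposition~\ref{prop:brackets} and the proof of Proposition~\ref{prop:ray}, the brackets of all samples are assigned injectively to the $t-s$ bounds of the transition functions.

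All samples share $K$ and $N$. After each change to the table, these are updated as in Algorithm~\ref{alg:main}, except that $K$ must now be at least $|U|$ plus the total number of brackets. This sum never exceeds $t$. The proof of Proposition~\ref{prop:epochs} shows that $N$ is squared $O(\log\log n)$ times and that $S=O(t+\sqrt n)$. We use $T=1$ and the grid $\{2^N\}$ throughout. Lemma~\ref{lem:epoch} does not depend on the other grid points, so it still applies.

\paragraph{Narrowing brackets.}
Before an equivalence query, we make the convex hull of every sample contain $[1,2^N+1]$, and we \emph{narrow} unsettled brackets until none remains. To narrow a bracket, choose $v\in V$ on which the rows of its endpoints differ. Apply the pivot rules to the Boolean function $x\mapsto[u\,\phi(x)\,v\in\cL]$, using one membership query per step and following the successor. Stop when the current interval is settled or has no candidate. Then add only its two endpoints to the sample, with their complete rows. These rows differ at $v$, so they form a bracket that continues the chain.

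A chain is narrowed at most once per epoch, so there are at most $S$ narrowings. Each has at most four steps besides its median steps. Suppose that a chain is narrowed $E\ge1$ times, makes $H$ median steps, and is finally assigned the bound $r$. Applying Lemma~\ref{lem:epoch} along the chain gives $W_1(\size{r})\le12^E2^{-H}$. Hence $H=O(\size{r}+E)$, and all narrowing steps together use $O(n+S)$ membership queries.

\paragraph{Hypotheses and counterexamples.}
The hypothesis has state set $U$, with the empty word initial and the words in $\cL$ accepting. For each $u$, the four hypotheses $\rep_D$ and the entry at $0$ predict a row for every letter, as in Proposition~\ref{prop:ray}. The transition on that letter leads to the word of $U$ with the predicted row. This defines a deterministic SFA.

We process a counterexample $x_1\cdots x_\ell$ as in \cite{rivest}. Let $u_i$ be the state reached after $i$ letters, and let $\alpha_i=[u_ix_{i+1}\cdots x_\ell\in\cL]$. Then $\alpha_0$ is the correct answer and $\alpha_\ell$ is the answer of the hypothesis, so they differ. Binary search finds $i$ with $\alpha_{i-1}\neq\alpha_i$ using $O(\log m)$ membership queries. Put $w=u_{i-1}x_i$ and compute its row.
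\begin{itemize}
\item If $\row(w)=\row(u_i)$, add $x_{i+1}\cdots x_\ell$ to $V$. This separates $w$ from $u_i$, and so from all of $U$. Add $w$ to $U$. This case occurs at most $s-1$ times, so $|V|\le s-1$.
\item Otherwise, the row predicted for the letter $x_i$ at $u_{i-1}$ is wrong. In particular, $x_i\ne0$. Add the corresponding point to the responsible sample. As in Proposition~\ref{prop:epochs}, this creates two new chains or causes $N$ to be squared.
\end{itemize}
The number of equivalence queries is therefore at most
\[
1+(s-1)+(t-s)/2+O(\log\log n)=(s+t)/2+O(\log\log n).
\]

\paragraph{The remaining membership queries.}
Complete rows are needed for $O(1)$ words per state and epoch, two per narrowing, and one per counterexample. These are $O(t+\sqrt n)$ words. Each costs at most $s$ queries over the whole run. Since $s\sqrt n\le s^2+n\le st+n$, they cost $O(st+n)$ in total. Adding the narrowing steps and the binary searches gives the stated bound.

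Finally, the words of $U$ have fewer than $s$ letters, and those of $V$ are suffixes of counterexamples. All letters have polynomial bit length, as in the proof of Theorem~\ref{thm:algorithm}. Hence the learner runs in polynomial time. \qed

\end{document}
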